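# Tightened Shulman–Feder Bounds on the ML Decoding Error Probability of Binary Block Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Shulman–Feder bound, and its refinements by Twitto, Sason and Shamai, multiply Gallager's random coding bound with parameter $\rho$ by the $\rho$-th power of a penalty which compares the distance spectrum of a code with the binomial spectrum. For $0<\rho<1$, this power is replaced here by an explicit smaller one. The result holds for every binary code, at every block length, on every memoryless binary-input output-symmetric channel which is neither noiseless nor useless. For the averaged form of the penalty, the smallest valid power is determined exactly for general binary codes on the binary symmetric channel, and for linear codes on the erasure channel. On the other channels, the reduction is within a factor of four of the largest one possible for general binary codes. For a family of ensembles of linear codes, the new bound is proved to be exponentially smaller than the DS2, tangential-sphere and Poltyrev bounds.

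## 1 Introduction

The error probability of a long code under maximum-likelihood (ML) decoding can rarely be computed, whereas its distance spectrum is often known, at least on average over an ensemble. This motivates upper bounds which rely on the spectrum and remain informative up to capacity. A central example is the Shulman–Feder bound (SFB) [14],

$$P_{\rm e}\le e^{-N(E_0(\rho)-\rho R)}\,\alpha^{\rho},\qquad 0\le\rho\le1. \tag{1}$$

Here $N$ is the length, $R$ is the rate, $E_0$ is Gallager's function [4], and $\alpha$ is the largest ratio between the spectrum of the code and that of a random code.

Miller and Burshtein [10] restricted this ratio to a set $\mathcal U$ of Hamming weights, and bounded separately the probability $P''_{\rm e}$ of an error caused by the other weights. Twitto, Sason and Shamai [15] tightened the part which corresponds to $\mathcal U$. Their modified SFB (MSFB) follows from their simplified DS2 bound, which is the case $\theta=\rho$ of

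$$P_{\rm e}\le e^{-N(E_0(\rho)-\rho R)}\,\bar\alpha^{\,\theta}+P''_{\rm e}. \tag{2}$$

The penalty $\bar\alpha\le\alpha$ is a binomial average of the spectrum ratios over $\mathcal U$.

These bounds are instances of the second Duman–Salehi (DS2) bound [3, 13]. The same type of penalty appears in later work on non-binary codes [7] and on finite-length LDPC codes [9]. A second family of bounds applies the union bound inside a region of the output space. It includes Poltyrev's bound for the binary symmetric channel (BSC) and his tangential-sphere bound (TSB) [12], as well as the recent extension of the former by Philosof, Doubchak, Berman and Erez [11]; see [8] for a current application. Both families fix the transmitted codeword and use only its distances from the other codewords. A different approach is due to Hassani, Kudekar, Mondelli and Urbanke [6], who compare a linear code with the same code on a binary erasure channel (BEC). That comparison is informative below the capacity of the BEC with the same Bhattacharyya parameter.

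In this paper, we use one further fact: the channel output carries at most $NR$ nats of information about the codeword, even after conditioning on an error. This lowers the power in (2). Let $0<\rho<1$, and let $z\in(0,1)$ be the ratio $A(\rho)/B(\rho)$ of the two channel parameters in the MSFB (see Section 2). Define

$$\theta_1=\frac{\rho}{1+\frac{z(1-\rho)}{4}},\qquad \theta_2=\frac{\rho}{1+\frac{z(1-\rho)}{1+\rho}},\qquad \theta_3=\frac{E_0(\rho)}{\ln\frac{2}{1+z}}. \tag{3}$$

For memoryless binary-input output-symmetric (MBIOS) channels which are neither noiseless nor useless, we prove the following.

| Channel | Codes | (2) holds for | (2) fails for some code if |
|---|---|---|---|
| any | all binary | $\theta_1\le\theta\le\rho$ | $\theta<\max(\theta_2,\theta_3)$ |
| BSC | all binary | $\theta_2\le\theta\le\rho$ | $\theta<\theta_2$ |
| BEC | linear | $\theta_3\le\theta\le\rho$ | $\theta<\theta_3$ |

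The first term of the bound in [15] is thereby divided by $\bar\alpha^{\rho-\theta}$. This is a gain whenever $\bar\alpha>1$, and the gain is exponential when $\bar\alpha$ is exponentially large.

Section 2 fixes the notation and recalls the MSFB. The improved bounds are derived in Section 3, and their optimality is studied in Section 4. Section 5 applies them to achievable rates and compares them with the two families above. Section 6 concludes the paper.

## 2 Preliminaries

### 2.1 The Channel

Logarithms are natural. The inputs are written as $x\in\{+1,-1\}$, where $+1$ stands for the bit 0, and the channel satisfies $p(y|x)=p(-y|-x)$. Its $N$-fold product is $p_N$. Sums over $y$ are integrals when the output is continuous. Throughout, we assume that

$$0<\sum_y\sqrt{p(y|1)\,p(y|-1)}<1,\qquad 0<\rho<1.$$

Let $F(y)=\frac12\sum_x p(y|x)^{1/(1+\rho)}$ and $E_0=E_0(\rho)=-\ln\sum_yF(y)^{1+\rho}$. Define

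$$\nu(y)=e^{E_0}F(y)^{1+\rho},\qquad \tau(y)=\frac{p(y|1)^{\frac1{1+\rho}}-p(y|-1)^{\frac1{1+\rho}}}{2F(y)},\qquad \eta=\sum_y\nu(y)\tau(y)^2 .$$

Then $\nu$ is an even probability density, $\tau$ is odd, $|\tau|\le1$, $0<\eta<1$, and

$$p(y|x)=e^{-E_0}\,\nu(y)\,(1+x\tau(y))^{1+\rho}. \tag{4}$$

The parameters of [15] are $A(\rho)=e^{-E_0}(1-\eta)$ and $B(\rho)=e^{-E_0}(1+\eta)$. We set

$$z=\frac{1-\eta}{1+\eta},\qquad \omega=\frac{1-\eta}{2},\qquad I_\rho=\sum_y\nu\,(1+\tau)\ln(1+\tau)\in(0,\ln2).$$

### 2.2 The Modified Shulman–Feder Bound

A code $\mathcal C$ consists of $M=e^{NR}\ge2$ distinct, equiprobable words of length $N$. Let $A_l$ be the average number of codewords at Hamming distance $l$ from a codeword, and let $B_l=M2^{-N}\binom Nl$. For $\mathcal U\subseteq\{1,\dots,N\}$, the averaged penalty is

$$\bar\alpha=\sum_{l\in\mathcal U}\frac{A_l}{B_l}\binom Nl\omega^l(1-\omega)^{N-l}=\frac{(1+\eta)^N}{M}\sum_{l\in\mathcal U}A_lz^l. \tag{5}$$

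Let $P''_{\rm e}$ be the probability that another codeword, whose distance from the transmitted one is not in $\mathcal U$, is at least as likely as the transmitted one. For a linear code, this is the term $P_{{\rm e}|0}(\mathcal C'')$ of [15], with ties counted as errors.

With $\alpha_{\mathcal U}=\max_{l\in\mathcal U}A_l/B_l$, we have

$$\bar\alpha\le\alpha_{\mathcal U}\sum_{l\in\mathcal U}\binom Nl\omega^l(1-\omega)^{N-l}\le\alpha_{\mathcal U}. \tag{6}$$

For linear codes, (2) with $\theta=\rho$ is the block-error version of [15, Theorem 4]. Substituting the first inequality of (6) gives the MSFB [15, Theorem 1].

For a given channel and $\rho$, we call $\theta>0$ *admissible* for a class of codes if (2) holds for every length, every code in the class and every $\mathcal U$. When $\theta\le1$, Jensen's inequality extends (2) to ensembles of such codes with fixed $N$ and $M$, with the average spectrum in place of $\{A_l\}$.

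### 2.3 A Variational Inequality

We use repeatedly the Donsker–Varadhan inequality

$$\mathbb E_V f\le D(V\|P)+\ln\mathbb E_P\,e^{f}. \tag{7}$$

Conditional divergence is denoted by $D(V_{Y|X}\|p\,|V_X)$.

## 3 Improved Upper Bounds

### 3.1 A Generalization of the DS2 Bound

Call a law $V$ of two inputs and an output, $(X,X',Y)$, *symmetric* if it is unchanged when $X$ and $X'$ are exchanged. For $0<\theta<1$, $s\ge0$ and $\zeta>0$, let

$$\mathcal F(V)=(1-\theta)D(V_{Y|X}\|p\,|V_X)+\theta\Big[D(V_{Y|XX'}\|p\,|V_{XX'})+V(X\ne X')\ln\zeta\Big]+s\,I(X;Y).$$

In both divergences the reference law is $p(\cdot|X)$. Let $L$ be the infimum of $\mathcal F$ over the symmetric laws for which these divergences are finite.

**Lemma 1.** For every binary code and every $\mathcal U$,

$$P_{\rm e}\le e^{-NL}M^{s}\Big(\sum_{l\in\mathcal U}A_l\zeta^l\Big)^{\theta}+P''_{\rm e}. \tag{8}$$

The proof changes the measure and then reduces to a single letter. This strategy was used for strong converses by Gu and Effros [5] and by Tyagi and Watanabe [16]. The measure on pairs of codewords comes from decoding by posterior sampling, as in [17].

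*Proof.* Given $\mathbf y$, let $\mathcal S(\mathbf y)$ consist of the codewords which are strictly more likely than every other codeword at a distance outside $\mathcal U$ from them. Two distinct members of $\mathcal S(\mathbf y)$ are necessarily at a distance in $\mathcal U$. The transmitted word lies outside $\mathcal S(\mathbf y)$ with probability $P''_{\rm e}$.

For distinct $\mathbf x,\mathbf x'\in\mathcal S(\mathbf y)$, put

$$\Lambda(\mathbf x,\mathbf x',\mathbf y)=\frac{p_N(\mathbf y|\mathbf x)\,p_N(\mathbf y|\mathbf x')}{M\sum_{\mathbf x''\in\mathcal S(\mathbf y)}p_N(\mathbf y|\mathbf x'')},$$

with $0/0=0$, and put $\Lambda=0$ elsewhere. Let $P$ be the total mass of $\Lambda$. Non-negative numbers satisfy $\sum p_k^2\le(\max p_k)\sum p_k$, so

$$P\ge\frac1M\sum_{\mathbf y}\Big(\sum_{\mathbf x\in\mathcal S(\mathbf y)}p_N(\mathbf y|\mathbf x)-\max_{\mathbf x\in\mathcal S(\mathbf y)}p_N(\mathbf y|\mathbf x)\Big),$$

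where an empty maximum is zero. Hence the decoder which selects a most likely member of $\mathcal S(\mathbf y)$ errs with probability at most $P+P''_{\rm e}$. By the optimality of ML decoding, $P_{\rm e}\le P+P''_{\rm e}$.

Assume $P>0$, and let $(\mathbf X,\mathbf X',\mathbf Y)$ have the symmetric law $V=\Lambda/P$. Then

$$V(\mathbf x,\mathbf x',\mathbf y)\le V(\mathbf x,\mathbf y)\le\frac{p_N(\mathbf y|\mathbf x)}{MP}.$$

It follows that

$$D(V_{\mathbf Y|\mathbf X}\|p_N|V_{\mathbf X})\le H(\mathbf X)-\ln(MP)\le-\ln P,$$

$$D(V_{\mathbf Y|\mathbf X\mathbf X'}\|p_N|V_{\mathbf X\mathbf X'})\le H(\mathbf X,\mathbf X')-\ln(MP).$$

The distance $d_{\rm H}(\mathbf X,\mathbf X')$ lies in $\mathcal U$, so Jensen's inequality gives

$$H(\mathbf X,\mathbf X')+\mathbb E\,d_{\rm H}(\mathbf X,\mathbf X')\ln\zeta\le\ln\Big(M\sum_{l\in\mathcal U}A_l\zeta^l\Big).$$

Finally, $I(\mathbf X;\mathbf Y)\le\ln M$. Let $\mathcal F_N$ be the $N$-letter version of $\mathcal F$, in which $\mathbb E\,d_{\rm H}(\mathbf X,\mathbf X')$ replaces $V(X\ne X')$. These estimates give

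$$\mathcal F_N(V)\le-\ln P+\theta\ln\sum_{l\in\mathcal U}A_l\zeta^l+s\ln M. \tag{9}$$

Now expand the two divergences and the mutual information by the chain rule in $Y_1,\dots,Y_N$. In the $i$-th terms, retain the conditioning on $Y^{i-1}$, but replace $\mathbf X,\mathbf X'$ by $X_i,X_i'$. The divergences do not increase, by convexity, and $I(\mathbf X;Y_i|Y^{i-1})\ge I(X_i;Y_i|Y^{i-1})$. Each conditional law $V_{X_iX_i'Y_i|Y^{i-1}}$ is symmetric. Therefore

$$\mathcal F_N(V)\ge\sum_{i=1}^N\mathbb E\,\mathcal F\big(V_{X_iX'_iY_i|Y^{i-1}}\big)\ge NL .$$

Together with (9), this proves (8). □

*Discussion:* The case $s=0$, $\theta=\rho$ already contains the DS2 bound. To see this for a finite output alphabet, take any tilting function $g>0$ and any $\lambda\geq0$ for which

$$b_x=\sum_yg(y)^{1-1/\rho}\,p(y|1)^{1-\lambda}p(y|x)^\lambda$$

is finite, and put $\zeta=b_{-1}/b_1$. Apply (7), conditionally on the inputs, with $f=\ln g(XY)$ for the first divergence and $f=(1-\frac1\rho)\ln g(XY)+\lambda\ln\frac{p(Y|X')}{p(Y|X)}$ for the second. The terms in $g$ cancel, and the likelihood term has mean zero by symmetry. Thus $e^{-L}\le\big(\sum_y g(y)p(y|1)\big)^{1-\rho}b_1^\rho$, which turns (8) into the DS2 bound. The parameter $s$ is the new degree of freedom.

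From now on, we take $\zeta=z$ and $s=\rho-\theta\ge0$. By (5) and (8), $\theta$ is admissible for all binary codes if every symmetric $V$ with finite divergences satisfies

$$\mathcal F(V)\ge E_0-\theta\ln(1+\eta). \tag{10}$$

The next lemma removes $X'$ from this problem.

**Lemma 2.** Let $T$ be a binary-input channel with $\sum_y\sqrt{T(y|1)T(y|-1)}\le z$. Suppose that $V$ is symmetric, and that $\ln\frac{T(Y|X)}{p(Y|X)}$ and $\ln\frac{T(Y|X')}{T(Y|X)}$ are $V$-integrable. Then

$$\mathcal F(V)\ge(1-\theta)D(V_{Y|X}\|p\,|V_X)+\theta\,\mathbb E_V\ln\frac{T(Y|X)}{p(Y|X)}+s\,I(X;Y). \tag{11}$$

*Proof.* For each $(x,x')$, the function $r(y|x,x')=z^{-1\{x\ne x'\}}\sqrt{T(y|x)T(y|x')}$ has total mass at most 1. By (7),

$$D(V_{Y|XX'}\|p\,|V_{XX'})\ge\mathbb E_V\ln\frac{r(Y|X,X')}{p(Y|X)}=\mathbb E_V\ln\frac{T(Y|X)}{p(Y|X)}-V(X\ne X')\ln z.$$

The equality holds because $\ln\frac{T(Y|X')}{T(Y|X)}$ has mean zero by symmetry. □

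The channel $T$ may depend on $V$, and it need not be symmetric.

### 3.2 Upper Bound for General MBIOS Channels

**Theorem 1 (Shulman–Feder Bound with a Reduced Power).** Consider an MBIOS channel and $0<\rho<1$ as in Section 2.1. For every binary code, every $\mathcal U$ and every $\theta\in[\theta_1,\rho]$,

$$P_{\rm e}\le e^{-N(E_0(\rho)-\rho R)}\,\bar\alpha^{\,\theta}+P''_{\rm e}.$$

By (6), the same power may be used in the MSFB and in the SFB.

*Proof.* We verify (10). Negating $X$, $X'$ and $Y$ does not change $\mathcal F$, so we may assume that $m=\mathbb E_VX\ge0$.

*Step 1: Choice of $T$.* Let $\beta=\theta/(1-\rho)$, and define

$$v=x\tau(y),\qquad u=\frac{m\,(1-z-v)}{2(1+\beta)},\qquad T(y|x)=\frac{\nu(y)(1+v)^2(1+xu)}{1+\eta}.$$

Since $|v|\le1$,

$$-\frac1{2(1+\beta)}\le u\le\frac m{1+\beta}. \tag{12}$$

Thus $1+xu$ is bounded away from zero. Moreover,

$$\sum_y\nu(1+v)^2=1+\eta,\qquad \sum_y\nu(1+v)^2v=2\eta=(1-z)(1+\eta),$$

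so $T$ is a channel. The arithmetic mean of $1+xu$ over $x=\pm1$ is $1-\frac{m\tau}{2(1+\beta)}$. Bounding the geometric mean by the arithmetic mean, and recalling that $\tau$ is odd, we get

$$\sum_y\sqrt{T(y|1)T(y|-1)}\le\sum_y\frac{\nu\,(1-\tau^2)}{1+\eta}\Big(1-\frac{m\tau}{2(1+\beta)}\Big)=z .$$

The quantity $J=\mathbb E_V\ln(1+X\tau)$ is finite. This follows from (7) with $f=-\ln(1+X\tau)$, because $(1+x\tau)^{-1}$ has a finite mean under $p(\cdot|x)$ by (4). Hence Lemma 2 applies.

*Step 2: Reduction to a moment.* Let $\tilde p(y|x)=\nu(y)(1+x\tau(y))$ and $\tilde D=D(V_{Y|X}\|\tilde p\,|V_X)$. Write $\tilde{\mathbb E}$ for expectation under $V_X(x)\tilde p(y|x)$. From (4),

$$D(V_{Y|X}\|p\,|V_X)=\tilde D+E_0-\rho J,$$

$$\mathbb E_V\ln\frac Tp=E_0-\ln(1+\eta)+(1-\rho)J+\mathbb E_V\ln(1+Xu).$$

Applying (7) with $P=V_X\times V_Y$ and $f=\ln\frac{1+X\tau}{1+m\tau}$ gives

$$I(X;Y)\ge J-\mathbb E_V\ln(1+m\tau).$$

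We substitute these relations in (11). The coefficient of $J$ is $-\rho+\theta+s=0$, so

$$\mathcal F(V)-E_0+\theta\ln(1+\eta)\ge(1-\theta)\tilde D+\theta\,\mathbb E_V\ln(1+Xu)-s\,\mathbb E_V\ln(1+m\tau).$$

Since $\tilde{\mathbb E}\tau=m\eta$, two more applications of (7) give

$$\mathbb E_V\ln(1+m\tau)\le\tilde D+\eta m^2,\qquad -\beta\,\mathbb E_V\ln(1+Xu)\le\tilde D+\ln\tilde{\mathbb E}(1+Xu)^{-\beta}.$$

The resulting coefficient of $\tilde D$ is $1-\theta-s-(1-\rho)=0$. Hence

$$\mathcal F(V)-E_0+\theta\ln(1+\eta)\ge-(1-\rho)\ln\tilde{\mathbb E}(1+Xu)^{-\beta}-s\eta m^2. \tag{13}$$

*Step 3: Estimate of the moment.* Under $\tilde{\mathbb E}$, the variable $v$ is independent of $X$, and $\tilde{\mathbb E}v=\tilde{\mathbb E}v^2=\eta$. Using $\eta(1+z)=1-z$, we obtain

$$\tilde{\mathbb E}(1-z-v)=z\eta,\qquad \tilde{\mathbb E}(1-z-v)^2=z\eta(2-z). \tag{14}$$

If $v>1-z$, then $0<v-1+z\le zv$. Consequently,

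$$\tilde{\mathbb E}\big[(1-z-v)^2\,1\{v>1-z\}\big]\le z^2\eta. \tag{15}$$

Write $(1+Xu)^{-\beta}=\sum_{k\ge0}c_k(-Xu)^k$. The coefficients are positive, with $c_1=\beta$, $c_2=\beta(1+\beta)/2$ and $c_{k+1}\le(1+\beta)c_k$. Averaging over $X$ multiplies the odd terms by $m$.

If $u\ge0$, then (12) gives $-mc_ku^k+c_{k+1}u^{k+1}\le0$ for every odd $k\ge3$. If $u<0$, it gives $\sum_{k\ge3}c_k|u|^k\le c_2u^2$. By (14) and (15),

$$\begin{aligned}\tilde{\mathbb E}(1+Xu)^{-\beta}&\le1-\beta m\,\tilde{\mathbb E}u+c_2\,\tilde{\mathbb E}\big[u^2(1+1\{u<0\})\big]\\&\le1-\frac{\beta z\eta m^2}{2(1+\beta)}+\frac{\beta z\eta m^2}{4(1+\beta)}.\end{aligned}$$

The right-hand side of (13) is therefore at least

$$\eta m^2\Big(\frac{\theta z}{4(1+\beta)}-s\Big)\ge\eta m^2\Big(\frac{\theta z(1-\rho)}4-(\rho-\theta)\Big),$$

where we used $1+\beta=(1-s)/(1-\rho)\le1/(1-\rho)$. The last bracket is non-negative for $\theta\ge\theta_1$. □

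### 3.3 Upper Bound for the Binary Symmetric Channel

For the BSC, a more careful choice of $T$ replaces the constant $\frac14$ by $\frac1{1+\rho}$.

**Theorem 2 (The Bound for the BSC).** On a BSC with crossover probability in $(0,\frac12)$, and for $0<\rho<1$, every $\theta\in[\theta_2,\rho]$ is admissible for all binary codes.

*Proof.* By Theorem 1, we may assume that $s>0$. Let the outputs be $\pm1$, and let $\phi(t)=\ln(2\cosh t)$. Choose $j>0$ so that

$$p(y|x)=\exp\{(1+\rho)jxy-\phi((1+\rho)j)\}.$$

Then $\eta=\tanh^2j$, $z=1/\cosh2j$ and $\tanh2j=(1+z)\tanh j$. Put $a=1-\theta+s=1+\rho-2\theta>0$. The hypothesis $\theta\ge\theta_2$ is equivalent to

$$\theta(1+z)(1-\rho)\ge\rho a. \tag{16}$$

By symmetry and the continuity of $\mathcal F$, it suffices to prove (10) when $V_Y(y)=e^{hy-\phi(h)}$ for some $h\ge0$.

*Step 1: A curve of parameters.* For $g\ge0$, define $b,c,n,h$ successively by

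$$\sinh b=\cosh g\,\sinh2j,\qquad ac=(1+\rho)j-\theta b,$$

$$a\operatorname{artanh}(\tanh c\,\tanh n)=\theta\operatorname{artanh}(\tanh b\,\tanh g),\qquad sh=an-\theta g. \tag{17}$$

At $g=0$ we have $b=2j$, $c=j$ and $n=h=0$. As $g$ grows, $b$ increases to $\infty$ and $c$ decreases to $-\infty$. The definition of $b$ gives

$$\operatorname{artanh}(\tanh b\tanh g)=\operatorname{arsinh}(\tanh2j\,\sinh g).$$

This function of $g$ has derivative at least $\tanh2j$. Hence, on some bounded interval $[0,g_0)$ on which $c>0$, equation (17) defines a smooth function $n$ which increases from $0$ to $\infty$.

The partial derivative of $\operatorname{artanh}(\tanh c\tanh n)$ in $n$ is at most $\tanh c\le\tanh j$. Its partial derivative in $c$ is non-negative, while $c'\le0$. Differentiating (17) therefore gives

$$an'\ge\theta(1+z).$$

It follows that $h'>0$, and that $h$ takes every value in $[0,\infty)$. It also follows, by (16), that $(1-\rho)n\ge\rho g$. Since $s(h-2n-g)=(1-\rho)n-\rho g$, we conclude that

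$$h\ge2n+g. \tag{18}$$

*Step 2: Choice of $T$.* Given $V$, take the point of the curve whose value of $h$ matches $V_Y$, and let

$$T(y|x)=\exp\{(xb-g)y-\phi(xb-g)\}.$$

Its Bhattacharyya parameter is $\cosh g/\sqrt{\cosh^2g+\sinh^2b}=z$. Lemma 2 and Jensen's inequality give

$$\mathcal F(V)\ge\mathbb E_V\ln\frac{V(Y|X)^a}{p(Y|X)\,T(Y|X)^{-\theta}\,V_Y(Y)^s}\ge-\sum_xV_X(x)\,G_x,$$

where

$$G_x=a\ln\sum_y\big(p\,T^{-\theta}V_Y^s\big)^{1/a}=a\phi(xc+n)+\theta\phi(xb-g)-s\phi(h)-\phi((1+\rho)j).$$

The first equation in (17) says exactly that $G_1=G_{-1}$. Denote the common value by $G(g)$. The identities

$$-E_0=(1+\rho)\phi(j)-\rho\ln2-\phi((1+\rho)j),\qquad \ln(1+\eta)=\phi(2j)-2\phi(j)+\ln2$$

show that $G(0)=\theta\ln(1+\eta)-E_0$. It remains to prove that $G'\le0$.

*Step 3: Monotonicity.* Put $k=b-c$ and $f=g+n$. We have $b'=\tanh b\tanh g$ and $a(xc'+n')=sh'-\theta(xb'-1)$. Thus, for both values of $x$,

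$$G'=sh'\big[\tanh(xc+n)-\tanh h\big]-\frac{\theta\,\sinh(xk-f)}{\cosh(xc+n)\cosh b\,\cosh g}.$$

Multiply by $\pi_x=\cosh(xc+n)\sinh(k+xf)$ and sum over $x=\pm1$. The last terms cancel. With $\gamma=\tanh c\,\tanh f/\tanh k$ and $K_0=2\cosh c\cosh n\sinh k\cosh f$, the addition formulas give

$$\sum_x\pi_x=K_0(1+\gamma\tanh n),\qquad \sum_x\pi_x\tanh(xc+n)=K_0(\tanh n+\gamma).$$

Since $0<c\le j\le k$, we have $K_0>0$ and $0\le\gamma\le\tanh f$. Therefore

$$G'=sh'\Big[\frac{\tanh n+\gamma}{1+\gamma\tanh n}-\tanh h\Big]\le sh'\big[\tanh(2n+g)-\tanh h\big]\le0,$$

where the last step is (18). This proves (10). □

### 3.4 Upper Bound for the Binary Erasure Channel

For linear codes on the BEC, we use a tilting measure which adapts to the previous outputs.

**Theorem 3 (The Bound for the BEC).** On a BEC with erasure probability $\varepsilon\in(0,1)$, and for $0<\rho<1$, we have $\theta_3<\rho$, and every $\theta\in[\theta_3,\rho]$ is admissible for linear codes. In particular, a linear code of dimension $K$ satisfies

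$$P_{\rm e}\le2^{K(\rho-\theta_3)}\Big(\sum_{l\in\mathcal U}A_lz^l\Big)^{\theta_3}+P''_{\rm e},\qquad z=\frac{\varepsilon}{\varepsilon+2^{1-\rho}(1-\varepsilon)}. \tag{19}$$

*Proof.* On this channel,

$$e^{-E_0}=\varepsilon+2^{-\rho}(1-\varepsilon),\qquad A(\rho)=\varepsilon,\qquad B=B(\rho)=\varepsilon+2^{1-\rho}(1-\varepsilon).$$

Summing (4) over $y$ and using strict concavity gives $e^{E_0}=1-\eta+2^\rho\eta<(1+\eta)^\rho$. Hence $\theta_3<\rho$.

Write codewords over $\{0,1\}$, and let the all-zero word be sent. Let $Z$ count the codewords of weight in $\mathcal U$ whose support is entirely erased. Then $P_{\rm e}\le\Pr(Z\ge1)+P''_{\rm e}$.

Reveal the outputs in order. Call position $i$ *free* if some codeword equals 1 at $i$ and vanishes at all earlier unerased positions. This property depends only on the earlier outputs. Let $n$ be the number of free positions, and let $k$ be the number of those which are unerased. Each of the latter lowers the dimension of the consistent subcode by one, so $k\le K$.

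Consider the process in which free positions are erased with probability $z$, and the others with probability $\varepsilon$. Its likelihood ratio with respect to the channel is

$$G=B^{-n}\,2^{(1-\rho)k}.$$

Fix a codeword of weight $l$. As long as its earlier support positions have been erased, its next support position is free. Under the new process, its support is thus erased with probability exactly $z^l$. Hence $\mathbb E[ZG]=\sum_{l\in\mathcal U}A_lz^l$.

By $k\le K$ and Hölder's inequality,

$$\Pr(Z\ge1)\le\mathbb E\big[Z^\theta2^{s(K-k)}\big]\le2^{sK}\,\big(\mathbb E[ZG]\big)^\theta\,\Big(\mathbb E\big[B^{\frac{\theta n}{1-\theta}}\,2^{-\rho k}\big]\Big)^{1-\theta}.$$

In the last expectation, a position which is not free contributes the factor 1. A free position contributes a factor whose conditional mean is

$$\mu=B^{\frac\theta{1-\theta}}e^{-E_0}=\big(e^{-E_0}(1+\eta)^\theta\big)^{\frac1{1-\theta}}.$$

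For $\theta\ge\theta_3$ we have $\mu\ge1$, so the expectation is at most $\mu^N$. By (5), this proves (2). For $\theta=\theta_3$ we have $\mu=1$, which gives (19). □

*Discussion:* The first term of (19) depends on the code only through its dimension and its weight enumerator. The block length does not appear in it.

## 4 Optimality of the Powers

**Theorem 4 (Lower Bounds on the Admissible Powers).** Consider an MBIOS channel and $0<\rho<1$ as in Section 2.1.

1. If $\theta$ is admissible for linear codes, then $\theta\ge\theta_3$.
2. If $\theta$ is admissible for all binary codes, then $\theta\ge\theta_2$.

*Proof.* For the first claim, take the code generated by one word of weight 1, and let $\mathcal U=\{1\}$. Then $P''_{\rm e}=0$, and $P_{\rm e}$ is positive and independent of $N$. The right-hand side of (2) equals

$$2^{\rho-\theta}z^\theta\,e^{N(\theta\ln(1+\eta)-E_0)},$$

which tends to zero if $\theta<\theta_3$.

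For the second claim, take $\mathcal U=\{1,\dots,N\}$ and a small rational $m>0$. Let $P(x)=(1+mx)/2$, and let $\mathcal T$ be the set of words of composition $P$. We let $N$ grow through the lengths for which $\mathcal T$ is non-empty. Define

$$q=\frac{(1+\rho)m}{1+\rho\eta},\qquad Q=\nu\,(1+q\tau),\qquad V(y|x)\propto p(y|x)^{\frac1{1+\rho}}Q(y)^{\frac\rho{1+\rho}}.$$

Put $D_p=D(V\|p\,|P)$ and $D_Q=D(V\|Q|P)$. By (4) and a Taylor expansion,

$$\begin{aligned}E_0-D_p-\rho D_Q&=(1+\rho)\sum_xP(x)\ln\sum_y\nu\,(1+x\tau)(1+q\tau)^{\frac\rho{1+\rho}}\\&=\rho\eta\Big(qm-\frac{1+\rho\eta}{2(1+\rho)}q^2\Big)+O(m^3)\\&=\frac{\rho(1+\rho)\,\eta m^2}{2(1+\rho\eta)}+O(m^3).\end{aligned} \tag{20}$$

As $m\to0$, we have $D_Q\to I_\rho<\ln2$. For small $m$ we may therefore fix $R\in(D_Q,H(P))$, and take $M=\lceil e^{NR}\rceil$.

Every code of size $M$ in $\mathcal T$ satisfies the sphere-packing bound

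$$P_{\rm e}\ge e^{-N(D_p+o(1))}. \tag{21}$$

We recall the standard argument (cf. [2, Chapter 10]). Fix $0<\gamma<R-D_Q$, and use the given decoder on the channel $V$. With probability tending to one, both $V^N\le e^{N(D_Q+\gamma)}Q^N$ and $V^N\le e^{N(D_p+\gamma)}p_N$ hold at the received word. A correct decision occurs together with the first inequality with probability at most $e^{N(D_Q+\gamma)}/M\to0$. Hence an error occurs together with the second inequality with probability tending to one. Returning to $p_N$ and letting $\gamma\to0$ proves (21).

Next, choose the code as a uniformly random $M$-subset of $\mathcal T$. Let $\mathbf X,\mathbf X'$ be independent and uniform on $\mathcal T$. Since $z\le1$, equation (5) shows that some such code satisfies

$$\bar\alpha\le(1+\eta)^N\,\mathbb E\,z^{d_{\rm H}(\mathbf X,\mathbf X')}=\mathbb E\prod_i(1+\eta X_iX_i').$$

Let $P'$ be the input law with mean $m'=m/(1+\eta)$. The uniform law on $\mathcal T$ is at most $e^{N(D(P\|P')+o(1))}$ times the product law $P'^N$. Thus

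$$\frac{\ln\bar\alpha}N\le2D(P\|P')+\ln(1+\eta m'^2)+o(1)=\frac{\eta m^2}{1+\eta}+O(m^3)+o(1). \tag{22}$$

Combine (2), (21) and (22), let $N\to\infty$, and then let $R\downarrow D_Q$. This gives

$$E_0-D_p-\rho D_Q\le\frac{\theta\eta m^2}{1+\eta}+O(m^3).$$

Comparing with (20) as $m\to0$, we obtain

$$\theta\ge\frac{\rho(1+\rho)(1+\eta)}{2(1+\rho\eta)}=\theta_2 .\qquad\square$$

*Discussion:* The powers in Theorems 2 and 3 are therefore the smallest possible for their classes of codes. Since $\rho-\theta_1\ge\frac14(\rho-\theta_2)$, Theorem 1 achieves on every channel at least a quarter of the largest reduction possible for general binary codes.

These optimality statements concern the averaged penalty in (2). The first part of Theorem 4 also applies to the form of the MSFB, because the first inequality of (6) is an equality when $\mathcal U$ is a single weight. No optimality is claimed for the form (1), in which the maximal ratio is taken over all weights.

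## 5 Applications

### 5.1 Achievable Rates

Let $C$ be the channel capacity. If $\alpha_{\mathcal U}\le e^{N\delta}$ and $P''_{\rm e}\to0$, the SFB guarantees reliable decoding for $R+\delta<C$. The new bounds charge only a fraction of $\delta$.

**Corollary 1.** Consider a sequence of binary codes with rates tending to $R$, and sets $\mathcal U$ for which $P''_{\rm e}\to0$ and $\alpha_{\mathcal U}\le e^{N(\delta+o(1))}$, where $\delta\geq 0$. Then $P_{\rm e}\to0$ whenever $R+\sigma\delta<C$, where one may take

- $\sigma=1/(1+z_0/4)$ on any channel of Section 2.1, with $z_0$ the value of $z$ at $\rho=0$;
- $\sigma=1-2\varepsilon(1-\varepsilon)$ on the BSC with crossover probability $\varepsilon\in(0,\frac12)$;
- $\sigma=(1-\varepsilon)/\log_2(2-\varepsilon)$ for linear codes on the BEC with erasure probability $\varepsilon\in(0,1)$.

*Proof.* As $\rho\to0$, we have $E_0(\rho)/\rho\to C$. The ratios $\theta_1/\rho$, $\theta_2/\rho$ and $\theta_3/\rho$ tend to the respective values of $\sigma$. Hence $E_0(\rho)-\rho R-\theta\delta>0$ for small $\rho$, and (2) and (6) apply. □

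For example, $\sigma\approx0.80$ on the BSC with $\varepsilon=0.11$, and $\sigma\to\frac12$ as $\varepsilon\to\frac12$.

### 5.2 Random Linear Codes with Short Parity Checks

We now show that the gain cannot be recovered by optimizing the earlier spectrum bounds. Given a spectrum $\{A_l\}$, form a random set by including each word of weight $l\ge1$ independently with probability $A_l/\binom Nl$. Let $P_{\rm ind}$ be the probability that some word of this set is at least as likely as the transmitted all-zero word.

The DS2 bound with any tilting measure, the TSB, and the bounds of [11, 12] hold for every random set of words with the given average spectrum. So do the sums of these bounds over any partition of the weights. Each of them is therefore at least $P_{\rm ind}$.

Fix an integer $d\ge2$. Let $\mathcal D$ be the linear code defined by $\xi N$ parity checks on disjoint sets of $d$ positions. Consider the ensemble of uniformly random subspaces of $\mathcal D$ of dimension $\lfloor NR/\ln2\rfloor$.

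**Theorem 5 (Exponential Gain over the Earlier Spectrum Bounds).** Consider an MBIOS channel and $0<\rho<1$ as in Section 2.1. Let $\theta<\rho$ be admissible for linear codes, for instance $\theta=\theta_1$, and let $\Delta=\ln(1+\eta^d)$. For every sufficiently small rational $\xi>0$, there is a rate $R>0$ such that the average spectrum of this ensemble, with $\mathcal U=\{1,\dots,N\}$, satisfies

$$e^{-N(E_0-\rho R)}\,\bar\alpha^{\,\theta}\le e^{-N\left(\frac12(\rho-\theta)\xi\Delta-o(1)\right)}\,P_{\rm ind}.$$

*Proof.* Let $\Pr_\omega$ be the law of a word whose bits independently equal 1 with probability $\omega$. Since $1-2\omega=\eta$, we have $\Pr_\omega(\mathcal D)=2^{-\xi N}e^{N\xi\Delta}$. A non-zero word of $\mathcal D$ belongs to the random code with probability $(M-1)/(|\mathcal D|-1)$. Thus

$$\frac{A_l}{B_l}=\chi\,2^{\xi N}\Pr\nolimits_\omega(\mathcal D\mid\text{weight }l),\qquad \tfrac12\le\chi\le1. \tag{23}$$

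In particular, $\bar\alpha\le e^{N\xi\Delta}$.

Take $l=\lfloor\omega N\rfloor$. Whatever the checked bits are, the total weight equals $l$ if the weight of the unchecked bits takes a prescribed value within $d\xi N+1$ of its mean. For small $\xi$, this has probability at least $e^{-N(c\xi^2+o(1))}$, where $c>0$ depends only on $d$ and $\omega$. Bayes' rule and (23) give

$$A_l/B_l\ge e^{N(\xi\Delta-c\xi^2-o(1))}.$$

Choose $R=I_\rho-\xi\Delta+2c\xi^2$, which lies in $(0,(1-\xi)\ln2)$ for small $\xi$. Then

$$A_l\Big/\binom Nl\ge2^{-N}e^{N(I_\rho+c\xi^2-o(1))}. \tag{24}$$

To bound $P_{\rm ind}$ from below, let the pairs $(X_i',Y_i)$ be independent with law

$$\mu(x',y)=\tfrac12\,\nu(y)\,(1+\tau(y))\,(1+x'\tau(y)).$$

Fix $0<\gamma<c\xi^2$, and let $\mathcal E$ be the event that the following conditions hold:

- $\mathbf X'$ has weight $l$;
- $\mathbf X'$ is at least as likely as the all-zero word;
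- the averages of $\ln(1+\tau(Y_i))$ and of $\ln(1+X_i'\tau(Y_i))$ are both within $\gamma$ of their common mean $I_\rho$.

Since $\mu(X'=-1)=\omega$, the first condition has probability $e^{-o(N)}$. Given such a word $\mathbf X'$, the outputs on its support are independent with an even density, so the second condition has probability at least $\frac12$. The third has conditional probability tending to one, by Chebyshev's inequality. Hence $\mu^N(\mathcal E)=e^{-o(N)}$.

On $\mathcal E$, and for large $N$, equations (24) and (4) give

$$\mu^N(\mathbf x'|\mathbf y)\le A_l\Big/\binom Nl,\qquad p_N(\mathbf y|\mathbf 0)\ge\mu^N(\mathbf y)\,e^{-N(E_0-\rho I_\rho+\rho\gamma)}.$$

By the first inequality, the random set contains a word $\mathbf x'$ with $(\mathbf x',\mathbf y)\in\mathcal E$ with probability at least $1-e^{-\mu^N(\mathcal E|\mathbf y)}\ge\frac12\mu^N(\mathcal E|\mathbf y)$. We average over $\mathbf y$ using the second inequality, and let $\gamma\to0$. This gives

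$$P_{\rm ind}\ge e^{-N(E_0-\rho I_\rho+o(1))}.$$

The exponent of the new bound is at least $E_0-\rho R-\theta\xi\Delta$. It exceeds $E_0-\rho I_\rho$ by at least $(\rho-\theta)\xi\Delta-2\rho c\xi^2$, which is at least $\frac12(\rho-\theta)\xi\Delta$ for small $\xi$. □

*Discussion:* The likelihood ordering enters this lower bound only through the invariance of the conditional law of $\mathbf Y$ under negation on the support of $\mathbf X'$. The same lower bound thus holds for any decoder which ranks a word $\mathbf x$ by a fixed function of $(x_1y_1,\dots,x_Ny_N)$, with ties counted as errors. This includes the typical-pairs decoder of [1].

## 6 Conclusions

For $0<\rho<1$, the power $\rho$ of the spectrum penalty in the SFB, the MSFB and the simplified DS2 bound can be lowered on every MBIOS channel which is neither noiseless nor useless, with no additional information about the code. For the averaged penalty, the smallest power is $\theta_2$ for general binary codes on the BSC, and $\theta_3$ for linear codes on the BEC.

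The exact power is not determined here for other channels, including the binary-input AWGN channel. It is also not determined for linear codes on the BSC, where it lies between $\theta_3$ and $\theta_2$.
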